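# Optimal Submodular Maximization with Local Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature $\kappa$ of a monotone submodular function is a worst case over the whole ground set, and the best approximation ratio in terms of it is $1-\kappa/e$. Li and Shroff observed that for the greedy algorithm, whose ratio is weaker, only the curvature of the union of the output and an optimal solution matters. We ask how far the *optimal* ratio can be localized in this way, and we settle the question for a cardinality constraint.

We first give a deterministic algorithm with ratio $1-\kappa/e-\varepsilon$, where $\kappa$ is the curvature of the union of its own output and an optimal solution. This holds even for an averaged form of curvature, and it extends to matroids when the circuits are large or the singleton values are small. We then measure curvature on the output alone. The optimal ratio becomes $1+(1-\kappa)\ln(1-\kappa)$ for $\kappa\le 1-1/e$, and we attain it up to $\varepsilon$ on every matroid. The curvature of the optimal solution alone gives nothing beyond $1-1/e$. Both algorithms use a local search whose potential is a logarithmic barrier.

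## 1 Introduction

A function $f:2^E\to\mathbb R^+$ is submodular if the marginal value $f(x\mid S)=f(S+x)-f(S)$ of an element $x\notin S$ never increases as $S$ grows. For monotone $f$, the best ratio achievable with polynomially many queries under a cardinality constraint is $1-1/e$ [14]. The standard way to go beyond this bound is through curvature. For $U\subseteq E$, let
$$\kappa(U)=1-\min_{x\in U,\ f(x)>0}\frac{f(x\mid U-x)}{f(x)} .$$
In terms of the total curvature $\kappa=\kappa(E)$, greedy achieves $(1-e^{-\kappa})/\kappa$ under a cardinality constraint and $1/(1+\kappa)$ under a matroid constraint [7]. Sviridenko, Vondrák and Ward [15] obtained $1-\kappa/e-\varepsilon$ for both, and proved that $1-\kappa/e$ is best possible.

Total curvature is fragile. A single redundant element makes it equal to $1$, even if no good solution uses that element. Li and Shroff [13], after giving a faster algorithm for the ratio of [15], close their paper with a remedy for greedy. Their Proposition 23 shows that any guarantee $\lambda(\kappa(E))$ for greedy improves to $\lambda(\kappa(S\cup S^*))$, where $S$ is the output and $S^*$ is optimal. The proof changes $f$ outside $S\cup S^*$ without changing the run of greedy. It does not cover the optimal algorithms, whose runs depend on the total curvature or on the marginals $f(x\mid E-x)$.

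This leaves two questions. *Can the optimal ratio be localized, that is, can an algorithm return $S$ with $f(S)\ge(1-\kappa(S\cup S^*)/e-\varepsilon)f(S^*)$?* And since $S^*$ is unknown, *what is the best ratio in terms of the computable quantity $\kappa(S)$?* We answer the first in Section 3 and the second in Section 4.

### 1.1 Main Results

Our guarantees use an average in place of the minimum. Define
$$m(S)=\sum_{x\in S}f(x),\qquad \sigma(S,O)=\sum_{x\in S}f\big(x\mid (S\cup O)-x\big),\qquad \bar\kappa(S,O)=1-\frac{\sigma(S,O)}{m(S)},$$
and $\bar\kappa(S)=\bar\kappa(S,\emptyset)$. We set $\bar\kappa=1$ if $m(S)=0$. Otherwise
$$\bar\kappa(S,O)\le\kappa(S\cup O)\le\kappa(E),\qquad \bar\kappa(S)\le\kappa(S).$$
Below, $n=|E|$, $k$ is the rank of the constraint, $\varepsilon\in(0,1)$ is fixed, and $R$ is a number bounded by a polynomial in $1/\varepsilon$.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that returns a set $S$ with $|S|\le k$ such that*
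$$f(S)\ge\Big(1-\frac{\bar\kappa(S,O)}{e}-\varepsilon\Big)f(O)\quad\text{for every feasible }O. \tag{1}$$
*For $k\ge R$ it makes $2^{O(1/\varepsilon)}nk$ value queries.*

Theorem 1 implies the guarantee of [15] for a cardinality constraint, and so it is optimal by their lower bound. It is a consequence of the following result.

**Theorem 2.** *Consider a matroid constraint, and suppose that either (i) every set of at most $R$ elements is independent, or (ii) $f(x)\le \mathrm{OPT}/R$ for all $x\in E$. Then a deterministic polynomial-time algorithm with $2^{O(1/\varepsilon)}nk$ value queries returns an independent set satisfying (1).*

For the curvature of the output alone, the answer is a different function:
$$\rho(\kappa)=\max_{0\le t\le1}\big\{1-e^{-t}+(1-\kappa)(1-t)\big\}=\begin{cases}1+(1-\kappa)\ln(1-\kappa),&\kappa\le1-1/e,\\ 1-1/e,&\kappa\ge 1-1/e.\end{cases}$$

**Theorem 3.** *For every matroid, a deterministic polynomial-time algorithm returns an independent set $S$ with $f(S)\ge(\rho(\bar\kappa(S))-\varepsilon)\,\mathrm{OPT}$.*

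**Theorem 4.** *Fix $\kappa\in(0,1-1/e]$ and $0<\delta\le1-\rho(\kappa)$, and let $n=\lceil 6k/\delta\rceil$. Consider any randomized algorithm for the constraint $|S|\le k$ that makes at most $e^{\delta^2k/4}$ queries. There is an instance with an optimal solution $S^*$ of curvature $\kappa(S^*)\le\delta$ on which, with probability $1-o(1)$ as $k\to\infty$, the output satisfies*
$$\kappa(S)\le\kappa\qquad\text{and}\qquad f(S)\le\frac{\rho(\kappa)}{1-\delta}\,\mathrm{OPT}.$$

For a cardinality constraint, these results give the following picture.

| Curvature measured on | Previously known | Optimal ratio |
|---|---|---|
| $E$ | $1-\kappa/e$ [15] | $1-\kappa/e$ [15] |
| $S\cup S^*$ | $(1-e^{-\kappa})/\kappa$ [7, 13] | $1-\kappa/e$ (Theorem 1) |
| $S$ | $1-\kappa$ (largest singletons) or $1-1/e$ (greedy) | $\rho(\kappa)$ (Theorems 3 and 4) |
| $S^*$ | $1-1/e$ | $1-1/e$ (Theorem 4) |

**Additional Results.** For matroids not covered by Theorem 2, we do not prove (1). We obtain the optimal ratio in terms of two bases, and for a single base we improve the ratio $1/(1+\kappa)$ of [7, 13].

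**Theorem 5.** *For every matroid, a deterministic polynomial-time algorithm computes bases $S,S',S''$ such that, for every optimal $S^*$,*
$$f(S)\ge\Big(\frac{e-1}{e-1+\bar\kappa(S,S^*)}-\varepsilon\Big)\mathrm{OPT},$$
$$\max\{f(S'),f(S'')\}\ge\Big(1-\frac{\max\{\bar\kappa(S',S^*),\bar\kappa(S'',S^*)\}}{e}-\varepsilon\Big)\mathrm{OPT}.$$

### 1.2 Techniques and Intuitions

**Why guessing is not enough.** An unknown parameter is usually handled by trying all values and keeping the best solution. Here the parameter depends on the solution. The best candidate may have much smaller local curvature than the others, and then (1) demands more from it than any run has proved.

**A tangent line.** Add a multiple of $m(S)$, with weight $\lambda\ge0$, to the non-oblivious potential of Filmus and Ward [9]. With a suitable normalization, a local optimum satisfies
$$e f(S)+\lambda\, m(S)\ge(e-1+\lambda)f(O)+(1-\bar\kappa)\,m(S).$$
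This bounds $f(O)$ by an affine function of the unknown $\bar\kappa$. We need that line to lie below the convex curve $f(S)/(1-\bar\kappa/e)$. The line and the curve always meet at height $m(S)$, and they are tangent there exactly when $ef(S)=(e-1+\lambda)m(S)$. Thus the right $\lambda$ is determined by the very set it produces. Local optima jump as $\lambda$ varies, so a search over $\lambda$ ends with two sets, one on each side of this equation. That gives Theorem 5.

**Barrier Local Search (BLS).** To end with one set, we let the potential adjust its own weights. We record the average value of a $j/\ell$ fraction of the solution, for $j=1,\dots,\ell$. A reference curve is scaled by a factor $V$ and kept below this profile by a logarithmic barrier, and $V$ is chosen to maximize the potential. For the right curve, the optimality condition in $V$ does the work of the tangency equation, and the analysis reduces to the concavity of the logarithm. A second choice of curve gives Theorem 3.

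### 1.3 Additional Related Work

The quantities $\kappa(S)$ and $\bar\kappa(S)$ were defined by Iyer, Jegelka and Bilmes [12] for learning and minimization. Notions of curvature along the greedy trajectory appear in [2, 6, 7]. Vondrák [16] defined curvature with respect to the optimum, for which $(1-e^{-\kappa})/\kappa$ is optimal. His condition ranges over all sets $T$ and normalizes by $f(T)$, whereas ours involves only the output and normalizes by $m(S)$. The algorithm of [15] was simplified in [8, 11], starting from a given decomposition of $f$ into a submodular and a linear part.

The partition of a solution into $\ell$ parts, and the exchange argument of Lemma 6 without its curvature term, are due to Buchbinder and Feldman [4], building on [9]. Their potentials are linear in $f$. Barriers come from interior-point methods, and in [1] they enforce knapsack constraints in submodular maximization. Our barrier acts on the objective values themselves. Meeting several submodular targets at once, as in Section 4, is related to the multi-objective results of [5]. Our lower bound uses the hidden-set method of [14, 17].

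## 2 Preliminaries

**Notations.** We write $[\ell]=\{1,\dots,\ell\}$ and $\Delta b_j=b_j-b_{j-1}$. Fix $\ell=\lceil10/\varepsilon\rceil\ge10$, and put $q=1+1/\ell$ and $e_\ell=q^\ell$. Then $5/2\le e_\ell<e\le qe_\ell$. For $0\le j\le\ell$ let
$$L_j=q^j-1,\qquad N_j=1-q^j(1-j/\ell).$$
Then $L_0=N_0=0$, $L_\ell=e_\ell-1$, $N_\ell=1$, and
$$\Delta L_j=\frac{q^{j-1}}{\ell}=\frac{L_j+N_j}{qj},\qquad p_j:=\Delta N_j=\frac{jq^{j-1}}{\ell^2}. \tag{2}$$
In particular $\sum_jp_j=1$.

**Submodular function.** Throughout, $f$ is monotone and submodular, $f(\emptyset)=0$ and $\mathrm{OPT}>0$. We write $f(Y\mid Z)=f(Y\cup Z)-f(Z)$. For $Y\subseteq Z$,
$$\sum_{x\in Y}f(x\mid Z-x)\le f(Z)-f(Z\setminus Y)\le\sum_{x\in Y}f(x\mid Z\setminus Y). \tag{3}$$

**Matroid constraint.** The matroid $\mathcal M$ has no loops and is given by an independence oracle. Greedy finds a base of value at least half the optimum with $O(nk)$ queries [10]. For any bases $X,Y$ there is a bijection $\pi:X\to Y$, equal to the identity on $X\cap Y$, such that every $X-x+\pi(x)$ is a base [3].

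**Anchors and states.** An *anchor* $(T,E')$ consists of an independent set $T$ and a set $E'\subseteq E\setminus T$. Let $\mathcal M'$ be the contraction $\mathcal M/T$ restricted to $E'$, and let $h(\cdot)=f(\cdot\mid T)$. A set $O$ is *compatible* with the anchor if $O\subseteq T\cup E'$ and $T\cup O$ is independent. Let $\mathrm{OPT}'$ be the largest value of a compatible set. The anchor is *light* if $\mathrm{OPT}'>0$ and $h(x)\le\ell^{-25}\,\mathrm{OPT}'$ for all $x\in E'$.

A *state* is a base $X$ of $\mathcal M'$ partitioned into possibly empty parts $X_1,\dots,X_\ell$. It represents the solution $S=T\cup X$. Put $X_J=\bigcup_{i\in J}X_i$, and let $\mathbb E_j$ denote the average over all $J\subseteq[\ell]$ of size $j$. The *profile* $u$ of the state is given by
$$\varphi_j=\frac j\ell f(T)+\mathbb E_j\,h(X_J),\qquad u_j=q^j\varphi_j .$$
Thus $u_0=0$ and $u_\ell=e_\ell f(S)$. Submodularity and monotonicity give
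$$\frac j\ell f(S)\le\varphi_j\le f(S),\qquad \ell\varphi_1\le m(S). \tag{4}$$

## 3 Optimal Algorithm for the Curvature of the Union

In Section 3.1 we analyze BLS on a light anchor. In Section 3.2 we choose the anchor and deduce Theorems 1 and 2.

### 3.1 Main Algorithm and Analysis

A *swap* $(x,x',i)$ removes $x\in X$ from its part and inserts $x'$ into part $i$, where $X-x+x'$ is a base of $\mathcal M'$. We allow $x'=x$. By submodularity, the swap changes $u_j$ by at least
$$d_j=q^j\,\mathbb E_j\Big[\mathbb 1_{\{i\in J\}}\,h(x'\mid X_J-x')-\mathbb 1_{\{x\in X_J\}}\,h(x\mid X_J-x)\Big].$$

The algorithm takes parameters $a_j,w_j$ satisfying
$$L_j/5\le a_j\le L_j,\qquad \ell^{-2}\le w_j\le1\qquad(j\in[\ell]). \tag{5}$$
For a positive vector $u=(u_1,\dots,u_\ell)$, its potential is
$$\Psi(u)=\max_{0<V<\min_j u_j/a_j}\Big\{\ln V+\sum_{j=1}^\ell\frac{w_j}{qj}\ln(u_j-a_jV)\Big\}.$$
This function is increasing in $u$. From now on, $V$ denotes the unique maximizer and $g_j=u_j-a_jV>0$. Differentiating in $V$ gives
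$$\sum_{j=1}^\ell\frac{w_ja_jV}{qj\,g_j}=1. \tag{6}$$

> **Algorithm 1: Barrier Local Search (BLS)**
>
> **Input:** a light anchor $(T,E')$ and parameters satisfying (5).
>
> 1. Let $X$ be a greedy base of $\mathcal M'$ for $h$, partitioned arbitrarily.
> 2. **While** some swap has $\Psi(u+d)>\Psi(u)+1/(\ell k)$, perform it and recompute $u$.
> 3. **Return** $S=T\cup X$.

We treat the one-dimensional maximization defining $\Psi$ as exact. An additive error of $1/(20\ell k)$ would not affect any statement below.

#### 3.1.1 Performance Analysis of BLS

For a state and a compatible set $O$, define
$$D_j=f(O)\,\Delta L_j+\sigma(S,O)\,p_j-\Delta u_j .$$

**Lemma 6.** *There is a list of at most $\ell k$ swaps such that, for every $j\in[\ell]$,*
$$\frac1\ell\sum_{\rm list}d_j\ge qj\,D_j,\qquad \frac1\ell\sum_{\rm list}\max\{-d_j,0\}\le3f(S).$$
*If $T=\emptyset$, the changes in $m(S)$ over the list sum to at least $\ell\,(f(O)-m(S))$.*

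**Proof:** Extend $O\setminus T$ to a base $Y$ of $\mathcal M'$ using elements of $X$, and let $\pi:X\to Y$ be the exchange bijection. The list consists of $(x,\pi(x),i)$ for $x\in X$ and $i\in[\ell]$. With $t=j/\ell$,
$$\frac1\ell\sum_{\rm list}d_j=q^j\,\mathbb E_j\Big[t\sum_{y\in Y}h(y\mid X_J-y)-\sum_{x\in X_J}h(x\mid X_J-x)\Big].$$
By (3), the second inner sum is at most $\sum_{i\in J}\big(h(X_J)-h(X_{J-i})\big)$, whose average is $t\,(\ell\Delta\varphi_j-f(T))$. It is also at most $h(X_J)\le f(S)$, which proves the bound on the negative parts.

For the first inner sum, let $U=S\cup O$, which contains $T\cup X\cup Y$. Using (3) twice,
$$\begin{aligned}\sum_{y\in Y}h(y\mid X_J-y)&\ge h(Y\cup X_J)-h(X_J)+\sum_{x\in X_J\cap Y}f(x\mid U-x)\\&\ge h(Y)-h(X_J)+\sum_{x\in X_J}f(x\mid U-x).\end{aligned}$$
We have $h(Y)\ge f(O)-f(T)$ and $\sum_{x\in X}f(x\mid U-x)\ge\sigma(S,O)-f(T)$. So the first sum has average at least $f(O)-f(T)+t\,\sigma(S,O)-\varphi_j$. Altogether,
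$$\frac1\ell\sum_{\rm list}d_j\ge q^jt\,\big[f(O)+t\,\sigma(S,O)-\varphi_j-\ell\Delta\varphi_j\big]=qj\,D_j,$$
where we used (2) and $\Delta u_j=\frac{q^{j-1}}\ell(\varphi_j+\ell\Delta\varphi_j)$. Finally, if $T=\emptyset$, the changes in $m$ sum to $\ell\,(m(Y)-m(S))$, and $m(Y)\ge f(O)$. ∎

The next observation keeps the search away from the singularities of the barrier.

**Observation 7.** *In a state with $f(S)>0$, the numbers $V,g_1,\dots,g_\ell$ all lie in $[f(S)/(24\ell^5),\,9f(S)]$.*

**Proof:** We have $g_j\le u_j\le3f(S)$ and $V<u_\ell/a_\ell\le 5e_\ell f(S)/(e_\ell-1)\le9f(S)$.

Suppose that $V\le f(S)/(4\ell^2)$. Since $u_j\ge f(S)/\ell$ and $a_j\le2$, we get $g_j>f(S)/(2\ell)$. Every term of (6) is then below $1/\ell$, a contradiction. Hence $V>f(S)/(4\ell^2)$. Each term of (6) is at most $1$, and $a_j\ge j/(5\ell)$, so $g_j\ge V/(6\ell^3)$. ∎

Writing $W=1+\sum_jw_j/(qj)\le\ell+1$, we conclude that
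$$W\ln\frac{f(S)}{24\ell^5}\le\Psi(u)\le W\ln\big(9f(S)\big). \tag{7}$$

**Lemma 8.** *When BLS stops, every compatible set $O$ satisfies*
$$\sum_{j=1}^\ell\frac{w_jD_j}{g_j}\le\frac2\ell .$$

**Proof:** Initially $f(S)\ge\mathrm{OPT}'/2$, and $\Psi$ only increases. By (7), $f(S)\ge\mathrm{OPT}'/(432\ell^5)$ throughout the run, so $g_j\ge\mathrm{OPT}'/(10368\,\ell^{10})$. Since the anchor is light, every swap has $|d_j|\le3\ell^{-25}\mathrm{OPT}'$. Therefore $|d_j|/g_j\le\xi:=\ell^{-10}$.

In the final state, use the current $V$ as a candidate in the definition of $\Psi(u+d)$. For every swap this gives
$$\frac1{\ell k}\ge\sum_j\frac{w_j}{qj}\ln\Big(1+\frac{d_j}{g_j}\Big).$$
For $|z|\le\xi$ we have $\ln(1+z)\ge z-\xi|z|=(1-\xi)z-2\xi\max\{-z,0\}$. Sum over the list of Lemma 6, divide by $\ell$, and use $3f(S)/g_j\le72\ell^5$. We obtain
$$\frac1\ell\ge(1-\xi)\sum_j\frac{w_jD_j}{g_j}-144\,\xi\,\ell^6 ,$$
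and the lemma follows since $\ell\ge10$. ∎

We now choose the parameters. Define $B$ and $\theta$ by
$$B=\sum_{j=2}^\ell\frac{N_j}{qj},\qquad(1+\theta)(1+B)=e_\ell,$$
and set
$$w_j=N_j,\qquad a_j=L_j-\theta N_j. \tag{8}$$

**Fact 9.** *We have $0<\theta<1.2$, the parameters (8) satisfy (5), and*
$$(1+\theta)\frac{N_j}{qj}\le(e_\ell-1)\,p_j\qquad(2\le j\le\ell).$$

**Proof:** By (2), $i/\ell^2\le p_i\le(i/j)p_j$ for $i\le j$. Summing over $i$,
$$\frac{j(j+1)}{2\ell^2}\le N_j\le\frac{j+1}2\,p_j .$$
The left inequality gives $B\ge\sum_{j=2}^\ell\frac{j+1}{2\ell(\ell+1)}\ge\frac14$. The right one gives $N_j/(qj)\le\frac34p_j$ for $j\ge2$, and so $B\le\frac34$. Thus $1<1+\theta\le\frac45e_\ell$. The inequality in the statement follows because $\frac35e_\ell\le e_\ell-1$.

The ratio $p_j/\Delta L_j=j/\ell$ is increasing, so $N_j/L_j\le N_\ell/L_\ell=1/(e_\ell-1)$. As $\theta\le\frac45(e_\ell-1)$, we get $a_j\ge L_j/5$. Also $\ell^{-2}=N_1\le N_j\le1$. ∎

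The next lemma is the main step.

**Lemma 10.** *With the parameters (8), the output of BLS satisfies*
$$f(S)\ge\Big(1-\frac{\bar\kappa(S,O)}e-\frac7\ell\Big)f(O)$$
*for every compatible set $O$.*

**Proof:** Scale $f$ so that $V=1$ in the final state. Write $\sigma=\sigma(S,O)$ and
$$z_j=g_j/N_j,\qquad\delta=f(O)-1\ge-1,\qquad r=\sigma+\theta>0,\qquad K=e_\ell-1+\sigma .$$
We will show that
$$K\,f(O)\le e^{5/\ell}\,e_\ell\,f(S). \tag{9}$$
Since $a_\ell=e_\ell-1-\theta=K-r$, we have
$$r+\delta K=Kf(O)-a_\ell,\qquad z_\ell=e_\ell f(S)-a_\ell. \tag{10}$$
If $r+\delta K\le0$, then (9) follows from $z_\ell>0$. Assume therefore that $r+\delta K>0$.

Substituting $u_j=L_j-\theta N_j+N_jz_j$ into Lemma 8 gives
$$\frac2\ell\ge\delta\sum_j\frac{\Delta L_j}{z_j}+r\sum_j\frac{p_j}{z_j}-\sum_j\frac{N_jz_j-N_{j-1}z_{j-1}}{z_j}, \tag{11}$$
where $N_0z_0=0$. We bound the last sum from above, using $1-1/z\le\ln z$:
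$$\sum_j\frac{N_jz_j-N_{j-1}z_{j-1}}{z_j}\le1+\sum_{j\ge2}N_{j-1}\ln\frac{z_j}{z_{j-1}}=\sum_jp_j\Big(1+\ln\frac{z_\ell}{z_j}\Big).$$

For the first sum we use the optimality of $V$. Equation (6) reads $\sum_ja_j/(qjz_j)=1$, and (2) gives $\Delta L_j=(a_j+(1+\theta)N_j)/(qj)$. Put $Y_1=0$ and $Y_j=(1+\theta)N_j/(qjp_j)$ for $j\ge2$. Then
$$\sum_j\frac{\Delta L_j}{z_j}=1+\sum_j\frac{p_jY_j}{z_j}+\frac{(1+\theta)N_1}{qz_1}.$$
By (6), $1/(qz_1)\le1/a_1$. So the last term lies between $0$ and $(1+\theta)/(\ell-\theta)\le3/\ell$. Since $\delta\ge-1$, inequality (11) yields
$$\frac5\ell\ge\delta+\sum_jp_j\Big(\frac{r+\delta Y_j}{z_j}-1-\ln\frac{z_\ell}{z_j}\Big).$$
By Fact 9, $0\le Y_j\le K$. Hence $r+\delta Y_j$ lies between $r$ and $r+\delta K$, and is positive. Applying $z-1\ge\ln z$ eliminates $z_1,\dots,z_{\ell-1}$:
$$\frac5\ell\ge\delta+\sum_jp_j\ln(r+\delta Y_j)-\ln z_\ell. \tag{12}$$

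Let $\Lambda=\ln(1+\delta K/r)$. By the concavity of the logarithm,
$$\ln(r+\delta Y_j)\ge\ln r+\frac{Y_j}K\Lambda,\qquad\delta\ge\frac rK\Lambda .$$
The definition of $\theta$ gives $\sum_jp_jY_j=(1+\theta)B=e_\ell-1-\theta=K-r$, so the coefficients of $\Lambda$ add up to exactly $1$. Therefore (12) implies
$$\frac5\ell\ge\ln\frac{r+\delta K}{z_\ell}.$$
Together with (10) and $a_\ell>0$, this proves (9).

It remains to relate $\sigma$ to $\bar\kappa=\bar\kappa(S,O)$. By (4) and $u_1>a_1$,
$$m(S)\ge\frac{\ell a_1}q=\frac{\ell-\theta}{\ell+1}\ge1-\frac3\ell ,$$
so $1-\sigma\le\bar\kappa+3/\ell$. Hence $K/e_\ell=1-(1-\sigma)/e_\ell\ge1-\bar\kappa/e-2/\ell$. The lemma now follows from (9) and $e^{-5/\ell}\ge1-5/\ell$. ∎

#### 3.1.2 Query Complexity Analysis of BLS

**Observation 11.** *BLS runs in polynomial time for fixed $\ell$ and makes $2^{O(\ell)}nk$ value queries.*

**Proof:** Initially $f(S)\ge\mathrm{OPT}'/2$, and always $f(S)\le\mathrm{OPT}'$. By (7), $\Psi$ increases by $O(\ell\log\ell)$ in total, so there are $O(k\ell^2\log\ell)$ swaps. In each iteration, the values $h(X_J)$ and $h(x\mid X_J-x)$ determine $u$ and the vectors $d$ of all swaps. They take $O(2^\ell n)$ queries. ∎

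### 3.2 Choosing the Anchor

Let $b=\ell^{25}$ and $R=(\ell+1)b$.

**Proof of Theorem 2:** In case (ii), the anchor $(\emptyset,E)$ is light and every independent set is compatible. Lemma 10 and Observation 11 apply directly.

In case (i) we may assume $n>R$, since otherwise $E$ is optimal. Let $T$ consist of the first $b$ greedy choices, and let $E'=E\setminus T$. Then $f(x\mid T)\le f(T)/b$ for all $x$, so the anchor is light. Run BLS with the parameters (8).

Let $O$ be independent. Order its elements greedily, and let $O_1$ be the first $\min\{\ell b,|O|\}$ of them. The set $T\cup O_1$ is independent. Extend it to a maximal independent subset $I$ of $T\cup O$. Since $|I|\ge|O|$, the compatible set $O'=O\cap I$ omits at most $b$ elements of $O$. Each omitted element lies outside $O_1$, so its gain in the greedy order is at most $f(O)/(\ell b)$. By submodularity,
$$f(O')\ge(1-1/\ell)f(O),\qquad\bar\kappa(S,O')\le\bar\kappa(S,O).$$
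Lemma 10 applied to $O'$ gives (1), with error $8/\ell\le\varepsilon$. ∎

**Proof of Theorem 1:** If $k\ge R$, apply case (i) of Theorem 2. Otherwise, exhaustive search finds an optimal set in polynomial time. ∎

## 4 Optimal Algorithm for the Curvature of the Output

### 4.1 Main Algorithm and Analysis

Here we run BLS with
$$w_j=\ell^{-2},\qquad a_j=L_j. \tag{13}$$
Because $\bar\kappa(S)$ is computable, we can also enumerate anchors and compare the results.

> **Algorithm 2: BLS with enumeration**
>
> 1. For every independent set $T$ with $|T|\le\ell^{25}$ and $f(T)>0$, let $E'=\{x\notin T: f(x\mid T)\le\ell^{-25}f(T)\}$, and run BLS on $(T,E')$ with the parameters (13).
> 2. **Return** the output $S$ that maximizes $f(S)/\rho(\bar\kappa(S))$.

**Lemma 12.** *With the parameters (13), the output of BLS satisfies $f(S)\ge(\rho(\bar\kappa(S))-6/\ell)f(O)$ for every compatible set $O$.*

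**Proof:** We first show that $f(O)\le(1+3/\ell)V$, for which we may assume $f(O)\ge V$. We have $D_j\ge(f(O)-V)\Delta L_j-g_j$, and $\Delta L_j\ge L_j/(qj)$ by (2). So Lemma 8 and (6) give
$$\frac2\ell\ge(f(O)-V)\sum_j\frac{w_jL_j}{qj\,g_j}-\sum_jw_j=\frac{f(O)-V}V-\frac1\ell ,$$
as claimed.

Let $t=j/\ell$. From $u_j>L_jV$ and $q^{-j}\le qe^{-t}$, we get
$$\varphi_j\ge(1-e^{-t}-1/\ell)V,\qquad m(S)\ge\ell\varphi_1\ge V/q .$$
By (3), $f(S)\ge f(T)+h(X_J)+\sum_{x\in X\setminus X_J}f(x\mid S-x)$. Average over $J$ and use $f(T)\ge\sum_{x\in T}f(x\mid S-x)$. This gives
$$f(S)\ge\varphi_j+(1-t)\,\sigma(S,\emptyset)\ge\Big(1-e^{-t}+(1-\bar\kappa(S))(1-t)-\frac2\ell\Big)V .$$
The expression in parentheses is $1$-Lipschitz in $t\in[0,1]$. The best $j\in[\ell]$ therefore gives $f(S)\ge(\rho(\bar\kappa(S))-3/\ell)V$, and the lemma follows. ∎

**Proof of Theorem 3:** All the anchors in Algorithm 2 are light, and there are polynomially many. Order an optimal set $S^*$ greedily, and let $T$ be its first $\min\{\ell^{25},|S^*|\}$ elements. Then $S^*$ is compatible with the anchor of $T$. Since $\rho\ge0.6$, Lemma 12 shows that this run has
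$$f(S)/\rho(\bar\kappa(S))\ge(1-10/\ell)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$
The returned set satisfies the same inequality. ∎

### 4.2 Lower Bound

**Proof of Theorem 4:** Let $\tau=-\ln(1-\kappa)\in(0,1]$, and define
$$G(t)=\begin{cases}e^{-t},&0\le t\le\tau,\\ e^{-\tau}\max\{1+\tau-t,\,0\},&t\ge\tau.\end{cases}$$
The function $G$ is convex and non-increasing, its right derivative satisfies $-G'\ge G$, and $1-G(1)=\rho(\kappa)$. Let $f_0(S)=1-G(|S|/k)$. For a $k$-set $O$, write $\alpha=|S\setminus O|/k$ and $\beta=|S\cap O|/k$, and let
$$f_O(S)=1-G\big(\alpha+\min\{\beta,\delta\}\big)\big(1-\max\{\beta-\delta,0\}\big).$$

*Submodularity.* The derivative of this expression in $\alpha$ is $-G'(\alpha+\min\{\beta,\delta\})(1-\max\{\beta-\delta,0\})$. Its derivative in $\beta$ is $-G'(\alpha+\beta)$ for $\beta<\delta$, and $G(\alpha+\delta)$ for $\beta\ge\delta$. Both are non-negative and non-increasing in each variable, where at $\beta=\delta$ we use $-G'\ge G$. Hence $f_O$ is monotone and submodular.

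*The optimum.* A $k$-set with $\beta\le\delta$ has value $1-G(1)$. A $k$-set with $\beta\ge\delta$ has value $1-vG(v)$, where $v=1+\delta-\beta\in[\delta,1]$. The function $vG(v)$ is log-concave on this interval, so it is minimized at an endpoint. Since $\delta G(\delta)\le\delta\le G(1)$, the set $O$ is optimal and $f_O(O)\ge1-\delta$. For large $k$, each $x\in O$ has $f_O(x\mid O-x)=G(\delta)/k\ge(1-\delta)/k$, while all singletons have value at most $1/k$. Thus $\kappa(O)\le\delta$.

*Indistinguishability.* We have $f_O(S)=f_0(S)$ when $\beta\le\delta$, and also when $|S|>3k$, where both equal $1$. Let $O$ be uniformly random. For a fixed $S$ with $|S|\le3k$, we have $\mathbb E\beta\le\delta/2$. Hoeffding's inequality for sampling without replacement gives $\Pr[\beta>\delta]\le e^{-\delta^2k/2}$.

Fix the random bits of the algorithm, run it on $f_0$, and count its output as one more query. With probability $1-o(1)$, all its queries of size at most $3k$ have $\beta\le\delta$. In that case the run on $f_O$ is identical, and $f_O=f_0$ on all subsets of the output $S$. Hence $f_O(S)\le1-G(1)=\rho(\kappa)$. Moreover $1-\kappa\le-G'\le1$ on $[0,1]$, so $\kappa(S)\le\kappa$. By averaging, some fixed $O$ has this property with probability $1-o(1)$ over the random bits. ∎

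## 5 Algorithm for General Matroid Constraints

We now use the anchor $(\emptyset,E)$, which need not be light, and a linear potential. For each $\lambda\in\{0,1/\ell,\dots,1\}$, let
$$P_\lambda=\sum_{j=1}^\ell\frac{u_j}{qj}+\lambda\,m(S).$$
For $\lambda=0$ this is the potential of [4], up to scaling. Start from a greedy base $S_g$, and perform swaps as long as one increases $P_\lambda$ by more than $f(S_g)/(\ell k)$. Call the result $S_\lambda$. Since $0\le P_\lambda\le(3\ell+k)\mathrm{OPT}$, the search takes polynomial time.

### 5.1 Analysis of the Algorithm

**Proof of Theorem 5:** Put $c=e_\ell-1\ge3/2$. For $O=S^*$ we have $\sum_jD_j=c\,\mathrm{OPT}+\sigma(S,S^*)-e_\ell f(S)$. Lemma 6 therefore gives
$$e_\ell f(S_\lambda)+\lambda\,m(S_\lambda)-\sigma(S_\lambda,S^*)\ge(c+\lambda-1/\ell)\,\mathrm{OPT}. \tag{14}$$
In particular $m(S_\lambda)>0$. Take $S=S_0$. Since $m(S)\ge f(S)$, we get $(c+\bar\kappa(S,S^*))f(S)\ge(c-1/\ell)\mathrm{OPT}$. As $0<e-1-c\le e/\ell$, this proves the first claim.

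For the second claim, let $H(\lambda)=e_\ell f(S_\lambda)-(c+\lambda)m(S_\lambda)$, and note that $H(1)\le0$. Let $\lambda''$ be the smallest grid point with $H(\lambda'')\le0$, and let $\lambda'=\max\{\lambda''-1/\ell,0\}$. Set $S'=S_{\lambda'}$ and $S''=S_{\lambda''}$. Let $\gamma$ be the larger of $\bar\kappa(S',S^*)$ and $\bar\kappa(S'',S^*)$, and put $s=1-\gamma$. We claim that there are $\mu\in[0,1]$ and $F\le e_\ell\max\{f(S'),f(S'')\}$ with
$$F\cdot\frac{c+2\mu-s}{c+\mu}\ge\Big(1-\frac2\ell\Big)(c+\mu)\,\mathrm{OPT}. \tag{15}$$

**Case 1: $\lambda''=0$.** Take $\mu=0$ and $F=e_\ell f(S_0)$. Then $m(S_0)\ge F/c$, and (14) gives (15).

**Case 2: $\lambda''>0$.** Here $H(\lambda')>0\ge H(\lambda'')$, so there is a random $\lambda\in\{\lambda',\lambda''\}$ with $\mathbb EH(\lambda)=0$. Let
$$F=e_\ell\,\mathbb Ef(S_\lambda),\qquad M=\mathbb E\,m(S_\lambda),\qquad\mu=\mathbb E[\lambda\,m(S_\lambda)]/M\in[\lambda',\lambda''] .$$
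Then $F=(c+\mu)M$. Averaging (14) gives $F+(\mu-s)M\ge(c+\mu-2/\ell)\mathrm{OPT}$, which implies (15).

By the AM–GM inequality, $(c+\mu)^2\ge(c+s)(c+2\mu-s)$. So (15) yields $F\ge(1-2/\ell)(e_\ell-\gamma)\mathrm{OPT}$. Dividing by $e_\ell$, the better of $S'$ and $S''$ has value at least $(1-\gamma/e-3/\ell)\mathrm{OPT}$. ∎

### 5.2 A Note on Heavy Elements

Lightness is used only in Lemma 8, to replace the change of a concave potential by its first-order term. Algorithm 2 achieves lightness by enumeration, because it can evaluate $\bar\kappa(S)$ for each candidate. It cannot evaluate $\bar\kappa(S,S^*)$. Whether a single base satisfying (1) can be found in polynomial time for every matroid remains open.
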